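# Sharp Thresholds for Distributed Empirical Likelihood Inference With or Without Byzantine Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $K$ machines each hold $n$ observations. Wang, Du and Sheng (2024) proved Wilks' theorem for a distributed empirical likelihood ratio under four moments and with $K$ polynomial in $n$. When machines fail, they also need the faulty means to lie much more than $\sqrt{\log K}$ local standard errors from the truth. We show that, without failures, their algorithm needs one round and two moments, and that $K$ may grow exponentially in $n$ up to a sharp exponent. With $b$ mean-shifted machines and a small number of arbitrary ones, we replace machine selection by signed weights. The resulting statistic is asymptotically equivalent to the oracle ratio once the separation exceeds
$$\frac2\pi\sqrt{\log(b^2/K)}$$
local standard errors by any fixed factor. The data distributions are unknown, and $\log K=o(n)$ is allowed. A matching lower bound shows that, when both kinds of failure may occur, no procedure can improve the constant $2/\pi$.

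## 1 Introduction

Empirical likelihood (EL), due to Owen (1988, 1990), gives chi-squared tests and confidence regions without a parametric model. Its computation requires a Lagrange multiplier that depends on every observation. This is an obstacle when $N=nK$ observations are spread over $K$ machines.

Wang, Du and Sheng (2024), hereafter WDS, compute the multiplier by the gradient-corrected iteration of Shamir et al. (2014), Jordan et al. (2019) and Fan et al. (2023). Their Theorem 2 gives the chi-squared limit under $\beta\ge4$ moments and $K=O(N^{1-2/\beta})$, after $\lfloor\log K/\log n\rfloor+1$ rounds. Other versions of distributed EL use block estimates (Ma et al., 2022) or grouped observations (arXiv:2512.08182). There are also versions for networks (arXiv:2401.12836) and rank regression (arXiv:2612.26090).

Our first result concerns the WDS algorithm itself, started at zero. One round and two moments suffice, and we find the exact exponential rate at which $K$ may grow.

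Byzantine failures are harder. Against $b$ unrestricted faulty machines, an error of order $b/(K\sqrt n)$ is unavoidable (Yin et al., 2018). Accordingly, the normal limit of Tu et al. (2021) requires $b=o(\sqrt K)$. Even for Gaussian mean shifts, the rate $N^{-1/2}$ is lost when $b\gg\sqrt K$ (Kotekal and Gao, 2024). See Wang, Chai and Gao (2026) for confidence intervals in that model, and Diakonikolas et al. (2026) for other noise laws.

Oracle inference with many faulty machines therefore needs a further assumption. Theorem 5 of WDS assumes a separation of larger order than $\sqrt{\log K/n}$ and identifies every faulty machine. Wang, Wang and Miao (2023) also proceed by selecting sources. For mixture models, Zhang et al. (2024) replace a strict margin by the requirement that faulty estimates not concentrate near the sound ones.

Our second and principal result determines the separation that is needed, including its constant. The threshold is too small for the faulty machines to be identified. We instead give the observations weights of both signs, chosen so that the contribution of a shifted machine nearly cancels in expectation.

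The method borrows several ideas. Cancellation by oscillating kernels is familiar from Gaussian null estimation (Jin and Cai, 2007). We obtain it for unknown distributions through U-statistics. We also use sample splitting (Schick, 1986) and Le Cam's rounding of pilot estimators. The lower bound uses the duality method of Donoho and Liu (1991) and Polyanskiy and Wu (2019). Both bounds come from one explicit subharmonic function. Dardé and Ervedoza (2019) use related conformal-mapping arguments for the heat equation.

Section 2 treats the case without failures and Section 3 the case with failures. Section 4 discusses limitations. All proofs are in the Appendix.

## 2 One-Round Inference Without Byzantine Failures

Machine $i$ holds $X_{i,1},\dots,X_{i,n}\in\mathbb R^d$. In this section all observations are independent with a fixed law $P$, having mean $\mu_0$ and finite covariance $\Sigma\succ0$. The dimension $d$ is fixed, $n\to\infty$, and $K$ may depend on $n$. Norms are Euclidean or spectral. *Locally uniformly* means uniformly over $\|\mu-\mu_0\|\le hN^{-1/2}$, for each fixed $h$.

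Define
$$g_i(\lambda)=-\frac1n\sum_{j=1}^n\log[1+\lambda^\top(X_{i,j}-\mu)],\qquad g=\frac1K\sum_{i=1}^Kg_i,$$
with value $+\infty$ where a logarithm is undefined. The full-data multiplier is $\hat\lambda^*=\arg\min g$, and the EL statistic is $\ell(\mu)=-2Ng(\hat\lambda^*)$. Started at $\hat\lambda_0=0$, the WDS algorithm computes
$$\hat\lambda_{t+1}=\frac1K\sum_{i=1}^K\arg\min_\lambda\Big\{g_i(\lambda)+[\nabla g(\hat\lambda_t)-\nabla g_i(\hat\lambda_t)]^\top\lambda\Big\}\tag{1}$$
and returns $\ell_{DEL}(\mu)=-2Ng(\hat\lambda_T)$.

The analysis of WDS makes every local Hessian close to the global one. It is enough to control the average of their inverses. Put $M_i(\mu)=n^{-1}\sum_j(X_{i,j}-\mu)(X_{i,j}-\mu)^\top$ and
$$\rho=\max_{\|u\|=1}\Pr\{u^\top(X_{1,1}-\mu_0)=0\}.$$
The maximum exists by upper semicontinuity, and $\rho<1$ because $\Sigma\succ0$. If $P$ has a density, then $\rho=0$ and we read $\log(1/\rho)=\infty$.

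**Lemma 1.** *Suppose $\limsup n^{-1}\log K<\log(1/\rho)$. Then, locally uniformly:*

*(a) for some $c>0$, with probability tending to one, $M_i(\mu)\succeq cI_d$ for all $i$;*

*(b) $K^{-1}\sum_iM_i(\mu)^{-1}\to\Sigma^{-1}$ in probability.*

**Theorem 2.** *Under the condition of Lemma 1, iteration (1) is well defined with probability tending to one. For every $T\ge1$, locally uniformly:*

*(a) $\|\hat\lambda_T-\hat\lambda^*\|=o_p(N^{-1/2})$;*

*(b) $\ell_{DEL}(\mu)=\ell(\mu)+o_p(1)$, and in particular $\ell_{DEL}(\mu_0)\xrightarrow{d}\chi^2_{(d)}$.*

*Conversely, suppose $K\rho^n\to\infty$ and $\mu=\mu_0$. Then, with probability tending to one, some first-round problem in (1) has no unique minimizer.*

Under four moments, the theorem of WDS allows $K=O(n)$. Under two moments, Theorem 2 allows $K=e^{cn}$ for every $c<\log(1/\rho)$. The converse is specific to iteration (1), which exchanges only vectors. If matrices may be sent, a single Newton step works for all $K$, by Owen's expansion.

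## 3 Weighted Inference With Byzantine Failures

Now the machines form three unknown, nonrandom groups.

- The *sound* machines $\mathcal S^*$ hold samples from $P$ and follow the protocol. For these we write $\mu_i=\mu_0$.
- The *shifted* machines $\mathcal B$, with $|\mathcal B|\le b$, also follow the protocol. Machine $i\in\mathcal B$ holds an i.i.d. sample from an unknown law with mean $\mu_i$. This law may depend on $i$ and $n$.
- The *arbitrary* machines $\mathcal A$ may send any messages, with full knowledge of all the data.

The samples on $\mathcal S^*\cup\mathcal B$ are independent. Let $\hat\lambda_{\mathcal S^*}$ and $\ell_{\mathcal S^*}(\mu)$ be the oracle multiplier and EL statistic, computed from the pooled sound data. Define
$$\Delta^*=\frac2\pi\sqrt{\log_+(b^2/K)},\qquad \log_+=\max(\log,0).$$

To motivate the method, consider Gaussian data and a shift of $\Delta$ local standard errors. By the Neyman–Pearson lemma, a rule that keeps a sound machine with probability at least $1/2$ keeps the shifted machine with probability at least $\Phi(-\Delta)$, where $\Phi$ is the standard normal distribution function. This is roughly $e^{-\Delta^2/2}$. A signed weight can have the much smaller expectation $e^{-(\pi^2/8-o(1))\Delta^2}$. The next lemma provides the function from which we build such weights.

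**Lemma 3.** *Let $0<\varepsilon\le1/100$ and $\sigma=1-3\varepsilon$. There are constants $c,C>0$ and $\kappa_\varepsilon\le\pi^2/8$, with $\kappa_\varepsilon\to\pi^2/8$ as $\varepsilon\to0$, such that the following holds for every $\Delta\ge C$. For $z=x+\mathrm iy\in\mathbb C^d$, put*
$$\mathcal E(z)=(1+\|z\|^2)\exp(\sigma\|y\|^2/2-c\Delta^2).$$
*There is an entire function $w$ on $\mathbb C^d$, real on $\mathbb R^d$, such that:*

*(a) $|w(z)|\le e^{\sigma\|y\|^2/2}+C\mathcal E(z)$ for all $z$;*

*(b) $|w(z)-1|\le C\mathcal E(z)$ if $\|x\|\le4\varepsilon\Delta$, and $|w(z)|\le C\mathcal E(z)$ if $\|x\|\ge7\varepsilon\Delta$;*

*(c) $|w(z)|\le C(1+\|z\|^2)e^{-\kappa_\varepsilon\Delta^2}$ if $\|x\|\ge(1-6\varepsilon)\Delta$ and $\|y\|\le\varepsilon\Delta$.*

Let $\varepsilon=1/m$ for an integer $m\ge100$. Fix a locally finite subset $\mathcal N$ of the open cone of positive definite matrices. Take it fine enough that each $M\succ0$ admits $\Gamma\in\mathcal N$ with $(1+\varepsilon)M\preceq\Gamma\preceq(1+2\varepsilon)M$.

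**Algorithm 1 (weighted distributed EL).**

*Input:* pilot estimators $\tilde\mu,\tilde\Sigma$, a separation level $\Delta$, a constant $\eta\in(0,1]$, and a cap $R\in(0,\infty]$.

1. The central machine picks $\Gamma\in\mathcal N$ as above, with $M=\tilde\Sigma$. It rounds $\Gamma^{-1/2}\tilde\mu$ to the nearest point of $\varepsilon\Delta(nd)^{-1/2}\mathbb Z^d$, writes that point as $\Gamma^{-1/2}\nu$, and broadcasts $(\Gamma,\nu)$.

2. Machine $i$ projects $\Gamma^{-1/2}(X_{i,j}-\nu)$ onto the ball of radius $L=\eta\sqrt n/\Delta$ about zero, obtaining $\xi_j$. For an index set $J$, put
$$V_J=|J|^{-1/2}\sum_{j\in J}\xi_j,\qquad M_J=|J|^{-1}\sum_{j\in J}\xi_j\xi_j^\top.$$
Split the indices into folds $I_1,\dots,I_m$ whose sizes differ by at most one. For fold $k$, let $I=I_{k+1}$ (cyclically), and let $J$ be the complement of $I_k\cup I$. Compute
$$W^0=\Big[\prod_{l\in J}\big(1+|J|^{-1/2}\xi_l^\top\nabla\big)\,w\Big](0),$$
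and give every $j\in I_k$ the weight
$$W_{i,j}=W^0\cdot\mathbf 1\{\|M_I\|\le1,\ \|V_I\|\le\Delta\}\cdot\mathbf 1\{\|M_J\|\le1+2\varepsilon,\ \|V_J\|\le\Delta^2\}.\tag{2}$$

3. With $Z_{i,j}=W_{i,j}(X_{i,j}-\mu)$, machine $i$ sends $G_i=\sum_jZ_{i,j}$ and $H_i=\sum_jZ_{i,j}Z_{i,j}^\top$.

4. The central machine keeps $\mathcal S=\{i:\|G_i\|\le R\sqrt n,\ \|H_i\|\le R^2n\}$ and broadcasts
$$\hat\lambda_W=\Big(\sum_{i\in\mathcal S}H_i\Big)^{-1}\sum_{i\in\mathcal S}G_i.$$

5. Each $i\in\mathcal S$ sends $2\sum_j\log(1+\hat\lambda_W^\top Z_{i,j})$. The central machine clips each message at $\pm2(q+q^2)$, where $q=R\sqrt n\|\hat\lambda_W\|$. There is no clipping if $R=\infty$.

*Output:* the sum $\ell_W(\mu)$ of these messages.

The quantity $W^0$ is a U-statistic that is affine in each $\xi_l$. Its expectation therefore depends on the law of $\xi_l$ only through the mean. This is why no Gaussian approximation will be needed.

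Fix $\delta\in(0,1)$. We use the following conditions.

**(C1)** For every $i\in\mathcal B$, $\sqrt n\,\|\Sigma^{-1/2}(\mu_i-\mu_0)\|\ge\Delta$. Here $\Delta\to\infty$, $\Delta=o(\sqrt n)$, and
$$\Delta\ge\max\{(1+\delta)\Delta^*,\ \delta\sqrt{\log K}\}.$$

**(C2)** For some $\beta\ge2$, $\mathrm E\|X_{i,1}-\mu_i\|^\beta$ is bounded over $n$ and $i\in\mathcal S^*\cup\mathcal B$. If $\beta=2$, then either the variables $\|X_{i,1}-\mu_i\|^2$ are uniformly integrable, or $\min_{i\in\mathcal B}\sqrt n\|\mu_i-\mu_0\|/\Delta\to\infty$.

**(C3)** $|\mathcal S^*|>K/2$, $\tilde\Sigma\to\Sigma$ in probability, and $\sqrt n\|\tilde\mu-\mu_0\|=o_p(\Delta)$.

**(C4)** $R/(\Delta+N^{1/\beta}n^{-1/2})\to\infty$. At most $a$ machines of $\mathcal A$ pass Step 4, where $a=0$ or $aR=o(\sqrt K)$.

Entrywise medians of the local means and covariances satisfy (C3) whenever $\liminf|\mathcal S^*|/K>1/2$. Under the assumptions of WDS they also do so for a bare majority. Both facts are checked in Appendix A.6. If $\mathcal A$ is empty, (C4) holds with $R=\infty$.

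**Lemma 4.** *Assume (C1) and (C2), and let $\eta$ be small enough, depending only on $(\varepsilon,\delta,d)$. Compute the weights from a nonrandom pair $(\Gamma,\nu)$ satisfying*
$$(1+\varepsilon/2)\Sigma\preceq\Gamma\preceq(1+3\varepsilon)\Sigma,\qquad\sqrt n\|\Gamma^{-1/2}(\nu-\mu_0)\|\le\varepsilon\Delta.\tag{3}$$
*Then there are $c,C>0$ and a nonrandom set $\mathcal B_0\subseteq\mathcal B$ such that, for large $n$:*

*(a) $|W_{i,j}|\le C$ on $\mathcal S^*\cup\mathcal B$, and $\mathrm E(W_{i,j}-1)^2\le Ce^{-c\Delta^2}$ on $\mathcal S^*$;*

*(b) with probability tending to one, all weights on $\mathcal B\setminus\mathcal B_0$ vanish;*

*(c) for $i\in\mathcal B_0$,*
$$\sqrt n\|\mu_i-\mu_0\|\le C\Delta,\qquad\mathrm EW_{i,j}^2\le Ce^{-c\Delta^2},\qquad|\mathrm EW_{i,j}|\le C\Delta^2e^{-\kappa_\varepsilon\Delta^2}.$$

**Theorem 5.** *Assume (C1)–(C4). Choose $\varepsilon$ so that $\kappa_\varepsilon>\pi^2/\{8(1+\delta)^2\}$, and choose $\eta$ as in Lemma 4. Then, locally uniformly:*

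*(a) $\|\hat\lambda_W-\hat\lambda_{\mathcal S^*}\|=o_p(N^{-1/2})$;*

*(b) $\ell_W(\mu)=\ell_{\mathcal S^*}(\mu)+o_p(1)$, and in particular $\ell_W(\mu_0)\xrightarrow{d}\chi^2_{(d)}$.*

Thus the test based on $\ell_W$ has the limiting level and local power of the oracle test. If $K\to\infty$ and $\log K=o(n)$, the choice $\Delta=(1+\delta)(2/\pi)\sqrt{\log K}$ requires no knowledge of $b$. If also $K=O(N^{1-2/\beta})$, a suitable $R$ tolerates $o(\sqrt{K/\log K})$ arbitrary machines with no separation at all. Machines rejected in Step 4 do not count toward this number.

The setting of Theorem 5 of WDS is a special case. If $\gamma_n$ is their selection threshold, take $\sqrt{\log K}\ll\Delta\ll\sqrt n\min(\gamma_n,1)$, $R=\infty$, and the last alternative in (C2).

We next show that $\Delta^*$ cannot be reduced. Let $\mathcal G(\mu)$ be the class of configurations in which:

- the sound machines sample from $N(\mu,I_d)$;
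- at most $b$ machines sample from laws $N(\mu_i,I_d)$ with $\sqrt n\|\mu_i-\mu\|\ge\Delta$;
- at most $a$ machines are arbitrary.

**Theorem 6.** *Fix $\gamma,\delta\in(0,1)$. There is $c>0$ with the following property. Let $K\to\infty$, with $n$ arbitrary, and suppose that either*

*(a) $K^{1/2+\gamma}\le b\le K/3$, $\ a=K^{1/2-c}$, and $\Delta\le(1-\delta)\Delta^*$; or*

*(b) $\gamma K\le b\le K/3$, $\ a=0$, and $\Delta\le0.47\sqrt{\log K}$.*

*If $\|\mu'-\mu_0\|\le K^cN^{-1/2}$, then every test, even with unlimited communication, satisfies*
$$\sup_{\mathcal G(\mu_0)}\Pr(\text{reject})+\sup_{\mathcal G(\mu')}\Pr(\text{accept})\ge1-o(1).$$

Consider the model in (a), with $\log K=o(n)$. At separation $(1+\delta)\Delta^*$, Theorem 5 applies with $R=K^{c/2}$ and $\beta>\max(2,2/c)$, after decreasing $\delta$ in (C1) if necessary. Oracle inference is then possible. At separation $(1-\delta)\Delta^*$, no valid test has nontrivial worst-case power, even at $K^c$ times the oracle distance. So $\Delta^*$ is the exact threshold.

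## 4 Discussions

For $b$ proportional to $K$, the threshold is $(2/\pi)\sqrt{\log K}\approx0.637\sqrt{\log K}$. Its exactness is proved for procedures that also withstand $K^{1/2-c}$ arbitrary machines. If only mean shifts can occur, we have shown that the best constant lies between $0.47$ and $2/\pi$, but we have not determined it.

The results are asymptotic and concern a fixed dimension. The function $w$ does not depend on the data, but it is obtained from an existence theorem. We make no claim about the numerical performance of Algorithm 1. Theorem 2, in contrast, applies to the existing algorithm without change.

## Appendix A. Proof of the Main Results

Constants $c,C>0$ may change from line to line. They do not depend on $n$, $K$, $\Delta$ or the machine.

### A.1 Preliminary Results

Besides the Bernstein and Chernoff inequalities and the maximum principle, we use three published results.

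**(F1)** (Hörmander, 1990, Theorem 4.4.2.) Let $u$ be subharmonic on $\mathbb C$, and suppose $\int|k|^2e^{-2u}<\infty$. Then $\bar\partial v=k$ has a solution with
$$\int|v|^2e^{-2u}(1+|z|^2)^{-2}\le\int|k|^2e^{-2u}.$$

**(F2)** (Bargmann, 1961.) Let $d\mathfrak g=\pi^{-d}e^{-\|z\|^2}dz$ on $\mathbb C^d$. Every entire $F\in L^2(\mathfrak g)$ satisfies $F(v)=\int F(z)e^{v^\top\bar z}\,d\mathfrak g(z)$.

**(F3)** (Nagaev, 1979, Corollary 1.8.) For centered i.i.d. real variables $Y_1,\dots,Y_k$, $\beta\ge2$ and $x>0$,
$$\Pr\Big(\Big|\sum_jY_j\Big|\ge x\Big)\le C_\beta\frac{k\,\mathrm E|Y_1|^\beta}{x^\beta}+2\exp\Big(-\frac{c_\beta x^2}{k\,\mathrm EY_1^2}\Big).$$

Twelve times this right side also bounds $\Pr(\sum_jY_j^2\ge2x^2)$. To see this, attach independent fair signs to the $Y_j$. By the Paley–Zygmund inequality, the squared signed sum is at least $\frac12\sum_jY_j^2$ with conditional probability at least $1/12$. Now apply (F3) to the signed sum.

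The next lemma is the source of the constant $2/\pi$. Put
$$\Omega=\{x+\mathrm iy:|y|<\pi/2,\ x>(2y/\pi)\operatorname{artanh}(2y/\pi)\},\qquad\mathcal D=\Omega\setminus[1,\infty).$$

**Lemma 7.** *There is a continuous subharmonic function $U$ on $\mathbb C$ such that:*

*(a) $U=y^2/2$ outside $\Omega$, $U=-\pi^2/8$ on $[1,\infty)$, and $U$ is harmonic in $\mathcal D$;*

*(b) $U$ is nonincreasing in $x$, and $-\pi^2/8\le U\le y^2/2$;*

*(c) $U(x)\le-x^2/2$ for $0<x<1$.*

*Proof.* Consider $z(s)=s\coth s$ on the strip $\Pi=\{0<\operatorname{Im}s<\pi/2\}$. It is holomorphic near $\overline\Pi$ and tends to infinity as $|s|\to\infty$ in $\overline\Pi$. It maps $\mathbb R$ onto $[1,\infty)$. On the upper edge,
$$z(p+\mathrm i\pi/2)=p\tanh p+\mathrm i(\pi/2)\tanh p,$$
which traces $\partial\Omega$.

The bounded harmonic function $\operatorname{Im}z'$ equals $0$ on the lower edge and $(\pi/2)\operatorname{sech}^2p$ on the upper edge. Hence it is positive in $\Pi$. Integrating $z'$ along a segment (the Noshiro–Warschawski argument) gives $z(s_1)\ne z(s_2)$ for distinct $s_1\in\Pi$ and $s_2\in\overline\Pi$. Since $z$ is proper, $z(\Pi)$ is a component of the complement of $\partial\Omega\cup[1,\infty)$. It contains $z(\mathrm i\pi/4)=\pi/4$. So $z$ maps $\Pi$ conformally onto $\mathcal D$.

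For $s\in\overline\Pi$, define
$$U(z(s))=\frac\pi4\operatorname{Im}\big(s\coth^2s+s-\coth s\big)-\frac{\pi^2}8.$$
The right side is bounded and harmonic. It equals $-\pi^2/8$ on the lower edge and $(\pi^2/8)\tanh^2p=y^2/2$ on the upper edge. Setting $U=y^2/2$ outside $\Omega$ therefore gives a continuous function satisfying (a). The minimum principle gives $U\ge-\pi^2/8$.

The derivative of $s\coth^2s+s-\coth s$ is $2z'(s)\coth s$. Thus in $\mathcal D$,
$$U_x=\frac\pi2\operatorname{Im}\coth s<0,\qquad U_y=\frac\pi2\operatorname{Re}\coth s.$$
This proves (b). On $\partial\Omega$ the gradient is $(0,y)$, so $U$ is $C^1$ across $\partial\Omega$. Off the slit $[1,\infty)$, its distributional Laplacian is therefore the indicator of $\Omega^c$, which is nonnegative. On the slit, $U$ attains its global minimum, so the sub-mean inequality holds there too. Hence $U$ is subharmonic.

Finally, $s=\mathrm i\vartheta$ with $0<\vartheta<\pi/2$ gives $x=\vartheta\cot\vartheta$ and $U_x=-(\pi/2)\cot\vartheta\le-x$. Since $U(0)=0$, (c) follows. ∎

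Let $\Xi$ be a random vector in $\mathbb C^d$ whose real and imaginary parts are independent $N(0,I_d)$.

**Lemma 8.** *Let $f$ be entire with $|f(z)|\le C(1+\|z\|^2)e^{\sigma\|y\|^2/2}$, and let $0<s<1/\sigma$. For every polynomial $p$ and every $v\in\mathbb R^d$,*
$$[p(\nabla)f](0)=\int f(v+\sqrt s\,z)\,p(\bar z/\sqrt s)\,e^{-v^\top\bar z/\sqrt s}\,d\mathfrak g(z).\tag{4}$$
*If real vectors $a_l$ satisfy $\sum_la_la_l^\top\preceq sI_d$, then*
$$\Big|\Big[\prod_l(1+a_l^\top\nabla)f\Big](0)\Big|\le2^d\,\mathrm E\Big|f\Big(\sum_la_l+\sqrt s\,\Xi\Big)\Big|.\tag{5}$$

*Proof.* By (F2), $f(t)=\int f(v+\sqrt s z)\,e^{(t-v)^\top\bar z/\sqrt s}\,d\mathfrak g(z)$. Differentiating under the integral at $t=0$ gives (4).

For complex $\zeta$,
$$|(1+\zeta)e^{-\zeta}|^2=(1+2\operatorname{Re}\zeta+|\zeta|^2)e^{-2\operatorname{Re}\zeta}\le e^{|\zeta|^2}.$$
Take $p(z)=\prod_l(1+a_l^\top z)$ and $v=\sum_la_l$. The factor multiplying $f$ in (4) then has modulus at most $e^{\|z\|^2/2}$, which gives (5). ∎

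Write $\phi_t$ for the $N(t,1)$ density, and put $\|r\|_*^2=\int r(t)^2(1+t^2)\,dt$.

**Lemma 9.** *Fix $x_0\in(0,1)$ and let $A\to\infty$. For each $0\le\theta\le1$ there is a finitely supported signed measure $\omega$ on $[(1-x_0)A+1,\infty)$ such that $r=\phi_\theta-\phi_0-\omega*\phi_0$ satisfies*
$$|\omega|(\mathbb R)\le\theta e^{\pi^2A^2/8},\qquad\|r\|_*\le\theta e^{-(x_0^2/2-o(1))A^2}.$$
*The $o(1)$ term is uniform in $\theta$.*

*Proof.* Assume $\theta>0$ and put $t_0=(1-x_0)A+1$. The functions $\omega*\phi_0$ with $\omega$ obeying the support and mass constraints form a symmetric convex set. By Hilbert space duality, its distance from $\phi_\theta-\phi_0$ is
$$\sup_\psi\Big\{F(\theta)-F(0)-\theta e^{\pi^2A^2/8}\sup_{t\ge t_0}|F(t)|\Big\},\tag{6}$$
where $F(z)=\int\psi(t)\phi_0(t-z)\,dt$ and $\psi$ ranges over real functions with $\int\psi^2/(1+t^2)\le1$.

The function $F$ is entire. The Cauchy–Schwarz inequality gives $|F(x+\mathrm iy)|\le(1+|x|)e^{y^2/2}$, and $|F'|\le1$ on $[0,1]$. So the braces in (6) can be positive only if $|F|\le e^{-\pi^2A^2/8}$ on $[t_0,\infty)$.

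For such $F$, put $F_1(z)=F(z)/\{2(z+2\mathrm iA)\}$. For large $A$, this function is holomorphic and bounded by $e^{y^2/2}$ on $|y|\le\pi A/2$. It is also bounded by $e^{-\pi^2A^2/8}$ on $[t_0,\infty)$. Therefore
$$\zeta\mapsto A^{-2}\log|F_1(t_0+A(\zeta-1))|-U(\zeta)$$
is subharmonic and bounded above in $\mathcal D$, and nonpositive on $\partial\mathcal D$. By the Phragmén–Lindelöf principle it is nonpositive in $\mathcal D$.

Points with $|z|\le2$ correspond to $\zeta=x_0+O(1/A)$. Lemma 7(c) thus gives $|F(z)|\le e^{-(x_0^2/2-o(1))A^2}$ for $|z|\le2$. Cauchy's estimate gives the same bound for $|F'|$ on $[0,1]$. This bounds (6) and proves the lemma. ∎

### A.2 Proof of Lemma 1

Choose $\rho<\rho_1<\rho_2<1$ with $K\rho_2^n\to0$. For each unit vector $u$ there is $a_u>0$ such that
$$E_u=\{x:|u^\top(x-\mu_0)|\ge3a_u,\ \|x-\mu_0\|\le1/a_u\}$$
has $P$-probability at least $1-\rho_1$. For $x\in E_u$, we have $|v^\top(x-\mu)|\ge a_u$ whenever $\|v\|=1$, $\|v-u\|<a_u^2$ and $\|\mu-\mu_0\|\le a_u$. Finitely many of these neighborhoods of $u$ cover the sphere.

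For small $\vartheta>0$, a given machine has fewer than $\vartheta n$ observations in $E_u$ with probability at most
$$\binom n{\lfloor\vartheta n\rfloor}\rho_1^{(1-\vartheta)n}\le\rho_2^n.$$
A union bound over the machines and the finite cover proves (a), with $c=\vartheta\min a_u^2$.

The variables $\sup_\mu\|M_i(\mu)^{-1}-\Sigma^{-1}\|\,\mathbf 1\{M_i(\mu)\succeq cI_d\}$ are bounded and identically distributed. They tend to zero in probability by the law of large numbers. Their average therefore tends to zero in mean. Together with (a), this proves (b). ∎

### A.3 Proof of Theorem 2

All estimates are locally uniform. Two moments give $\max_{i,j}\|X_{i,j}-\mu\|=o_p(\sqrt N)$. Choose $r_N$ with $\sqrt N r_N\to\infty$ and $r_N\max_{i,j}\|X_{i,j}-\mu\|=o_p(1)$. Then, for a single $e_N=o_p(1)$,
$$(1-e_N)M_i(\mu)\preceq\nabla^2g_i(\lambda)\preceq(1+e_N)M_i(\mu)\quad\text{for all }i\text{ and }\|\lambda\|\le r_N.\tag{7}$$
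In particular, $\nabla^2g=\Sigma+o_p(1)$ on this ball.

We use an elementary fact. Suppose a convex function has Hessian at least $c'I_d$ on the ball and gradient $v$ at $\lambda'$, where $\|\lambda'\|+2\|v\|/c'<r_N$. Then it has a unique minimizer. The minimizer lies in the ball and equals $\lambda'-\bar H^{-1}v$, where $\bar H$ is the Hessian averaged over a segment.

Applying this to $g$ at zero, and expanding $g(0)$ about $\hat\lambda^*$, gives Owen's expansions
$$\hat\lambda^*=\Sigma^{-1}(\bar X-\mu)+o_p(N^{-1/2}),\qquad\ell(\mu)=N(\bar X-\mu)^\top\Sigma^{-1}(\bar X-\mu)+o_p(1),\tag{8}$$
where $\bar X$ is the pooled mean. These need no condition on $K$.

Suppose $\|\hat\lambda_t-\hat\lambda^*\|\le\|\hat\lambda^*\|$, as is true for $t=0$. At $\hat\lambda_t$, every objective in (1) has gradient $\nabla g(\hat\lambda_t)=\bar H(\hat\lambda_t-\hat\lambda^*)$, with $\bar H=\Sigma+o_p(1)$. By Lemma 1(a) and (7), the fact applies to all machines at once. It gives
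$$\hat\lambda_{t+1}-\hat\lambda^*=\Big(I_d-\frac1K\sum_i\bar H_i^{-1}\bar H\Big)(\hat\lambda_t-\hat\lambda^*),$$
where each $\bar H_i$ obeys the bounds in (7).

Inversion reverses the matrix order. So, by Lemma 1(b), the matrix in parentheses has norm bounded by an $o_p(1)$ variable that does not depend on $t$. Induction on $t$ proves (a). Since $\nabla g(\hat\lambda^*)=0$,
$$0\le\ell(\mu)-\ell_{DEL}(\mu)\le O_p(N)\|\hat\lambda_T-\hat\lambda^*\|^2=o_p(1).$$
With (8) and the central limit theorem, this proves (b).

For the converse, let $u$ attain $\rho$. With probability $1-(1-\rho^n)^K\to1$, some machine has $u^\top(X_{i,j}-\mu_0)=0$ for all $j$. Its objective is affine along every line in direction $u$, so it has no unique minimizer. ∎

### A.4 Proof of Lemma 3

*Dimension one.* Put $r=\varepsilon\Delta\ge1$ and $\sigma'=1-4\varepsilon$. Define
$$u(x+\mathrm iy)=\sigma'\Delta^2\,U\Big(\frac{|x|-7r+\mathrm iy}\Delta\Big).$$
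By Lemma 7, $u\le\sigma'y^2/2$, with equality for $|x|\le7r$. It is subharmonic on each of $\{x>0\}$, $\{x<0\}$ and $\{|x|<7r\}$, hence on $\mathbb C$.

The entire function $f(z)=(4\pi)^{-1/2}\int_{-5r}^{5r}e^{-(z-t)^2/4}\,dt$ satisfies
$$|f(z)|\le e^{y^2/4},\qquad\big|f(z)-\mathbf 1\{|x|\le5r\}\big|\le e^{y^2/4-(|x|-5r)^2/4}.\tag{9}$$
Let $\chi(x)\in[0,1]$ be smooth, equal to $1$ for $|x|\le6r$ and $0$ for $|x|\ge7r$, with $|\chi'|\le C$. Then $\bar\partial(\chi f)=\chi'f/2$, and (9) gives $\int|\chi'f|^2e^{-2u}\le C\Delta e^{-r^2/2}$. By (F1) there is $v$ such that $w_1=\chi f-v$ is entire and
$$\int|v|^2e^{-2u}(1+|z|^2)^{-2}\le C\Delta e^{-r^2/2}.\tag{10}$$

The function $w_1-f=(\chi-1)f-v$ is entire. By (9), (10) and $2u\le\sigma'y^2$,
$$\int|w_1-f|^2e^{-\sigma'y^2}(1+|z|^2)^{-2}\le C\Delta e^{-r^2/2}.$$
Apply the sub-mean inequality on unit discs, using $\sigma'(|y|+1)^2\le\sigma y^2+C$. This gives
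$$|w_1(z)-f(z)|\le C(1+|z|^2)e^{\sigma y^2/2-c\Delta^2}.\tag{11}$$

Define
$$\kappa_\varepsilon=-\sigma'\max_{|y|\le2\varepsilon}U(1-15\varepsilon+\mathrm iy).$$
By Lemma 7, $\kappa_\varepsilon\le\pi^2/8$ and $\kappa_\varepsilon\to\pi^2/8$. Suppose $|x|\ge\Delta-7r$ and $|y|\le r$. On the unit disc about $z$ we have $w_1=-v$, and monotonicity of $U$ gives $u\le-\kappa_\varepsilon\Delta^2$. The sub-mean inequality and (10) then give
$$|w_1(z)|\le C(1+|z|^2)e^{-\kappa_\varepsilon\Delta^2}.\tag{12}$$
Replace $w_1$ by the average of $w_1(\pm z)$ and $\overline{w_1(\pm\bar z)}$. This preserves (11) and (12), and makes $w_1$ even and real on $\mathbb R$.

*Dimension $d$.* Set $w(z)=w_1(\zeta)$, where $\zeta=\zeta_1+\mathrm i\zeta_2$ is a square root of $z^\top z$. Since $w_1$ is even, $w$ is entire. We have
$$\zeta_1^2-\zeta_2^2=\|x\|^2-\|y\|^2,\qquad\zeta_1^2+\zeta_2^2\le\|x\|^2+\|y\|^2.$$
Hence $|\zeta_2|\le\|y\|$ and $\|x\|-\|y\|\le|\zeta_1|\le\|x\|$. Now (9) and (11) give (a) and the first part of (b), while (12) gives (c).

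If $\|x\|\ge7r$, then either $|\zeta_1|\ge6r$ or $\zeta_2^2\le\|y\|^2-13r^2$. In both cases (9) gives $|f(\zeta)|\le e^{\|y\|^2/4-r^2/4}$. With (11), this proves the second part of (b). ∎

### A.5 Proof of Lemma 4

Fix a machine in $\mathcal S^*\cup\mathcal B$ and a fold. Write
$$Y=\Gamma^{-1/2}(X_{i,1}-\nu),\qquad\theta=\mathrm EY,\qquad t=\sqrt n\,\mathrm E\xi_1,\qquad Q=\mathrm E\xi_1\xi_1^\top.$$
Call the first event in (2) the *screen*, and denote the second by $\mathcal F$.

*Step 1: screening.* Let $J'$ be $I$ or $J$, so that $|J'|\ge\varepsilon n/2$. Suppose $\|Q\|\le2$. The entries of $\xi_1\xi_1^\top$ are bounded by $L^2$ and have variance at most $2L^2$. Bernstein's inequality gives
$$\Pr(\|M_{J'}-Q\|>\varepsilon/4)\le C_0e^{-c_0\Delta^2/\eta^2},\qquad\Pr(\|V_{J'}-\mathrm EV_{J'}\|>x\Delta)\le C_0e^{-c_0x\Delta^2}\tag{13}$$
for $x\ge\varepsilon$. Here $c_0\le1$ and $C_0\ge1$ depend only on $(\varepsilon,d)$.

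If $\|Q\|>1+\varepsilon$, apply the multiplicative Chernoff bound to $(u^\top\xi_j)^2\in[0,L^2]$, where $u$ is a leading unit eigenvector of $Q$. After decreasing $c_0$, this gives $\Pr(\|M_I\|\le1)\le e^{-c_0\Delta^2/\eta^2}$.

Choose $D$, and then $\eta$, so that
$$c_0\big(D\sqrt{\varepsilon/2}-1\big)\ge2/\delta^2,\qquad c_0/\eta^2\ge\max(2/\delta^2,\ 2D^2+4).$$
Let $\mathcal B_0$ consist of the shifted machines with $\|Q\|\le1+\varepsilon$ and $\|t\|\le D\Delta$. Any other shifted machine passes a given screen with probability at most $C_0e^{-2\Delta^2/\delta^2}$. There are at most $mK\le me^{\Delta^2/\delta^2}$ screens. A union bound proves (b).

*Step 2: pathwise bounds.* On $\mathcal F$, apply (5) to $w$ and to $w-1$, with $a_l=|J|^{-1/2}\xi_l$ and $s=1+2\varepsilon<1/\sigma$. The $\Xi$-expectation of $\mathcal E(V_J+\sqrt s\,\Xi)$ is at most $C\Delta^4e^{-c\Delta^2}$. The event $\sqrt s\|\operatorname{Re}\Xi\|>\varepsilon\Delta$ has probability at most $Ce^{-c\Delta^2}$ and is independent of $\operatorname{Im}\Xi$. So Lemma 3(a) and (b) give, on $\mathcal F$,
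$$\begin{aligned}|W^0|&\le C,\\|W^0-1|&\le Ce^{-c\Delta^2}&&\text{if }\|V_J\|\le3\varepsilon\Delta,\\|W^0|&\le Ce^{-c\Delta^2}&&\text{if }\|V_J\|\ge8\varepsilon\Delta.\end{aligned}\tag{14}$$

*Step 3: the effect of projection.* We have
$$\|t-\sqrt n\,\theta\|\le(\Delta/\eta)\,\mathrm E\big[\|Y\|^2\mathbf 1\{\|Y\|>L\}\big],\qquad L\to\infty.\tag{15}$$
For a sound machine, (3) and (15) give $\|t\|\le2\varepsilon\Delta$ for large $n$. Also $\|Q\|\le\|\mathrm EYY^\top\|\le1-\varepsilon/4$. Then (13) and (14) prove (a).

Now let $i\in\mathcal B_0$. We have $\mathrm E\min(\|Y\|,L)^2=\operatorname{tr}Q\le2d$. By Chebyshev's inequality, $\|Y-\theta\|\le C$ with probability at least $1/2$. Hence $\|\theta\|\le C$. The right side of (15) is then $O(\Delta)$, so $\sqrt n\|\mu_i-\mu_0\|\le C\Delta$.

Under the last alternative in (C2), it follows that $\mathcal B_0$ is eventually empty. Otherwise uniform integrability holds, automatically so if $\beta>2$, and (15) is $o(\Delta)$ uniformly on $\mathcal B_0$. By (C1) and (3), $\sqrt n\|\theta\|\ge(1-2.5\varepsilon)\Delta$. Since $|J|/n\to1-2\varepsilon$, the vector $\tau=\mathrm EV_J=(|J|/n)^{1/2}t$ satisfies
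$$(1-5\varepsilon)\Delta\le\|\tau\|\le D\Delta.$$
Now (13) and (14) give $\mathrm EW_{i,j}^2\le Ce^{-c\Delta^2}$.

*Step 4: cancellation.* Let $i\in\mathcal B_0$. Independence gives the exact identity
$$\mathrm EW^0=\big[(1+\tau^\top\nabla/|J|)^{|J|}\,w\big](0).$$
Apply (5) with every $a_l=\tau/|J|$ and with $s=D^2\Delta^2/|J|$, which tends to zero. Use Lemma 3(c) on the event $\sqrt s\|\Xi\|\le\varepsilon\Delta$. On its complement, use Lemma 3(a) and the Cauchy–Schwarz inequality. This yields
$$|\mathrm EW^0|\le C\Delta^2e^{-\kappa_\varepsilon\Delta^2}+Ce^{-\varepsilon^2\Delta^2/(8s)}\le C\Delta^2e^{-\kappa_\varepsilon\Delta^2}.\tag{16}$$

It remains to account for the indicators in (2). For $z=x+\mathrm iy$,
$$\mathrm E\big|1+|J|^{-1/2}\xi_1^\top\bar z\big|^2\le1+\frac{2\tau^\top x+(1+\varepsilon)\|z\|^2}{|J|}.$$
Use (4) with $v=0$ and $s=1$, followed by Minkowski's inequality and Lemma 3(a):
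$$\{\mathrm E(W^0)^2\}^{1/2}\le C\int(1+\|z\|^2)\,e^{\tau^\top x-(1-\varepsilon)\|x\|^2/2-\varepsilon\|y\|^2}\,dz\le Ce^{D^2\Delta^2}.$$
By (13) and the choice of $\eta$, $\Pr(\mathcal F^c)\le Ce^{-(2D^2+4)\Delta^2}$ for large $n$. Therefore $\mathrm E|W^0\mathbf 1_{\mathcal F^c}|\le Ce^{-2\Delta^2}$.

The screen uses only the fold $I$, so it is independent of $W^0\mathbf 1_{\mathcal F}$. Hence $|\mathrm EW_{i,j}|\le|\mathrm E(W^0\mathbf 1_{\mathcal F})|$. Since $\kappa_\varepsilon<2$, (16) completes the proof of (c). ∎

### A.6 Proof of Theorem 5

*Step 1: removing the pilots.* By (C3), the pair chosen in Step 1 of the algorithm satisfies (3) with probability tending to one. For each $n$, the possible pairs satisfying (3) form a nonrandom list whose length is bounded in $n$. Steps 2 and 3 below concern only $\mathcal S^*\cup\mathcal B$ and hold for any nonrandom sequence of pairs from these lists. By a union bound, they also hold for the chosen pair. By Lemma 4(b), we may ignore $\mathcal B\setminus\mathcal B_0$.

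*Step 2: the weighted sums.* Put $\mathcal H=\mathcal S^*\cup\mathcal B_0$ and $\tilde W_{i,j}=W_{i,j}-\mathbf 1\{i\in\mathcal S^*\}$. Let $N_*=n|\mathcal S^*|$, and let $\bar X_*$ be the mean of the sound data. Then
$$\begin{aligned}\sum_{i\in\mathcal H}G_i-N_*(\bar X_*-\mu)={}&\sum_{i\in\mathcal H}\sum_j\tilde W_{i,j}(X_{i,j}-\mu_i)+\sum_{i\in\mathcal B_0}\sum_jW_{i,j}(\mu_i-\mu_0)\\&+(\mu_0-\mu)\sum_{i\in\mathcal H}\sum_j\tilde W_{i,j}.\end{aligned}$$

The weight of a fold is independent of the data in that fold. So each of the $m$ folds contributes to the first term a sum of independent centered vectors, with second moment at most $CNe^{-c\Delta^2}$. The third term is $o_p(\sqrt N)$ locally uniformly, because $\mathrm E|\tilde W_{i,j}|\le Ce^{-c\Delta^2}$.

The second term has variance at most $CN\Delta^2e^{-c\Delta^2}$. Since $b/\sqrt K\le e^{\pi^2\Delta^{*2}/8}$, its mean has norm at most
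$$Cb\sqrt n\,\Delta^3e^{-\kappa_\varepsilon\Delta^2}\le C\sqrt N\,\Delta^3\exp\Big[\Big\{\frac{\pi^2}{8(1+\delta)^2}-\kappa_\varepsilon\Big\}\Delta^2\Big]=o(\sqrt N).$$

Next, $|W_{i,j}^2-\mathbf 1\{i\in\mathcal S^*\}|\le C|\tilde W_{i,j}|$. By the same independence,
$$\mathrm E\sum_{i\in\mathcal H}\sum_j|\tilde W_{i,j}|\sup_\mu\|X_{i,j}-\mu\|^2=o(N).$$
The sound data obey the law of large numbers, and their largest norm is $o_p(\sqrt N)$. We conclude that, locally uniformly,
$$\begin{gathered}\sum_{i\in\mathcal H}G_i=N_*(\bar X_*-\mu)+o_p(\sqrt N),\qquad\sum_{i\in\mathcal H}H_i=N_*\Sigma+o_p(N),\\\max_{i\in\mathcal H,\,j}\|Z_{i,j}\|=o_p(\sqrt N).\end{gathered}\tag{17}$$

*Step 3: all of $\mathcal H$ is kept.* This is trivial for $R=\infty$. Otherwise, fix $\vartheta>0$. Apply (F3) and its consequence for sums of squares to each coordinate of $X_{i,j}-\mu_i$ on each fold, with $x=\vartheta R\sqrt n$. The total exceptional probability is at most
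$$CN(\vartheta R\sqrt n)^{-\beta}+CKe^{-c\vartheta^2R^2},$$
which tends to zero by (C1) and (C4). The weights are bounded, and $\sqrt n\|\mu_i-\mu\|\le C\Delta=o(R)$ on $\mathcal H$. Hence $\max_{\mathcal H}\|G_i\|=o_p(R\sqrt n)$ and $\max_{\mathcal H}\|H_i\|=o_p(R^2n)$.

*Step 4: conclusion.* The retained arbitrary machines change $\sum G_i$ by at most $aR\sqrt n=o(\sqrt N)$. They change $\sum H_i$ by at most $(aR)^2n=o(N)$. Thus (17) gives
$$\hat\lambda_W=\Sigma^{-1}(\bar X_*-\mu)+o_p(N^{-1/2}).$$
Comparing with (8) for the sound data proves (a).

It follows that $\max_{i\in\mathcal H,j}|\hat\lambda_W^\top Z_{i,j}|=o_p(1)$. Since $|\log(1+v)-v|\le v^2$ for $|v|\le1/2$, with probability tending to one no message from $\mathcal H$ is clipped. The arbitrary machines contribute at most $2a(q+q^2)=o_p(1)$, because $q=O_p(R/\sqrt K)$. Expanding the logarithms gives
$$\begin{aligned}\ell_W(\mu)&=2\hat\lambda_W^\top\sum_{i\in\mathcal H}G_i-\{1+o_p(1)\}\,\hat\lambda_W^\top\Big(\sum_{i\in\mathcal H}H_i\Big)\hat\lambda_W+o_p(1)\\&=N_*(\bar X_*-\mu)^\top\Sigma^{-1}(\bar X_*-\mu)+o_p(1).\end{aligned}$$
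With (8), this proves (b). ∎

*The median pilots satisfy (C3).* Fix $\vartheta>0$. Call a sound machine inaccurate if an entry of its sample mean is off by more than $\vartheta\Delta/\sqrt n$, or an entry of its sample covariance by more than $\vartheta$. By Markov's inequality, only $o_p(K)$ sound machines are inaccurate. This suffices when $\liminf|\mathcal S^*|/K>1/2$.

For a bare majority, assume as WDS do that $P$ has $\beta\ge4$ moments and $N=O(n^{\beta/2})$, and let $\Delta\gg\sqrt{\log K}$. We claim that, with probability tending to one, no sound machine is inaccurate. For the means, this follows from (F3). For the covariances, split each product of centered coordinates at a fixed level. Hoeffding's inequality handles the bounded part. By (F3) with exponent $\beta/2$, the centered remainder contributes a total probability of at most $o(1)$ plus a constant times its $(\beta/2)$th absolute moment. That moment tends to zero as the level increases.

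### A.7 Proof of Theorem 6

The classes $\mathcal G(\mu)$ grow as $\Delta$ decreases, so we take $\Delta$ equal to its upper bound. After a translation and rotation, $\mu_0=0$ and $\mu'=\theta e_1/\sqrt n$, with $0\le\theta\le K^{c-1/2}\le1$.

Given a density $f$ on $\mathbb R$, generate a local data set as follows. Draw $\sqrt n$ times the first coordinate of the sample mean from $f$. Independently, draw the residuals and the other coordinates as in a standard normal sample. For $f=\phi_t$, this produces an i.i.d. sample from $N(te_1/\sqrt n,I_d)$.

(a) Put $A=(1-\delta/2)\Delta^*$, define $x_0$ by $(1-x_0)A=\Delta$, and take $\omega,r$ from Lemma 9. Since $e^{\pi^2\Delta^{*2}/8}=b/\sqrt K\ge K^\gamma$, there is $c'=c'(\gamma,\delta)>0$ such that, for large $K$,
$$K|\omega|(\mathbb R)\le bK^{c-\gamma\delta/2},\qquad K\|r\|_1\le\sqrt\pi\,K\|r\|_*\le K^{1/2+c-c'}.$$
For small $c$, these are $o(b)$ and $o(a)$. Splitting into positive and negative parts gives
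$$\phi_0+\omega_+*\phi_0+r_+=\phi_\theta+\omega_-*\phi_0+r_-.$$

Divide both sides by their common mass, which is at least one. Let each machine independently choose a mixture component, from the left side under the null and from the right side under the alternative. The first component gives a sound machine. The second gives a shifted machine, separated by at least $\Delta$ because $\omega$ is supported on $[\Delta+1,\infty)$. The third gives an arbitrary machine, which fabricates its data and then follows the protocol.

By Markov's inequality, the limits $b$ and $a$ are respected with probability tending to one. The data have the same law under both hypotheses. Hence the two worst-case error probabilities sum to at least $1-o(1)$.

(b) Take $x_0=0.2615$ and $A=\Delta/(1-x_0)$. Then
$$\frac{0.47}{1-x_0}<\frac2\pi,\qquad x_0^2>\frac{(1-x_0)^2}8.\tag{18}$$
By the first inequality, Lemma 9 gives $|\omega|(\mathbb R)=o(1)$ for small $c$.

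Let $\Lambda$ be the law of $\pm(\Delta+1+|\mathsf C|)$, where $\mathsf C$ is standard Cauchy and the sign is fair and independent. Define
$$f_0=\phi_0+(\omega_++\tfrac\gamma2\Lambda)*\phi_0,\qquad f_1=\phi_\theta+(\omega_-+\tfrac\gamma2\Lambda)*\phi_0.$$
Then $f_1-f_0=r$. After normalization, both mixtures contain only sound machines and machines shifted by at least $\Delta$. Each machine is shifted with probability at most $\gamma/2+o(1)$. So at most $b$ machines are shifted, with probability tending to one.

For all $t$,
$$f_0(t)\ge C^{-1}(1+t^2)^{-1}e^{-(\Delta/2+2)^2/2}.$$
For $|t|\le\Delta/2$ this comes from $\phi_0$. For $\Delta/2<|t|\le\Delta+2$ it comes from the $\Lambda$-mass of $\pm[\Delta+1,\Delta+2]$. For larger $|t|$ it comes from the $\Lambda$-mass within distance one of $t$. By Lemma 9 and the second inequality in (18),
$$\int\big(\sqrt{f_1}-\sqrt{f_0}\big)^2\le\int\frac{r^2}{f_0}\le\theta^2\exp\{\Delta^2/8-x_0^2A^2+o(A^2)\}\le K^{2c-1-c''}$$
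for an absolute constant $c''>0$ and large $K$.

Both masses are at least one, so normalization increases the left side by a factor of at most four. For $c<c''/2$, the squared Hellinger distance is therefore $o(1/K)$. The total variation distance between the two $K$-fold products tends to zero, which proves (b). ∎
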